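\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\gobs}{g^{\mathrm{obs}}}
\newcommand{\udag}{u^\dagger}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bL}{\mathbf L}
\newcommand{\bH}{\mathbf H}
\newcommand{\app}{\mathrm{app}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\noi}{\mathrm{noi}}
\newcommand{\risk}{\mathrm{risk}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Exact rates for $\bL^1$ data fitting]{$\bL^1$ data fitting for Inverse
Problems with sampled Gaussian noise is order-optimal exactly outside a window
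of noise levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"atz and Werner bounded the error of Tikhonov regularization with $\bL^1$
data fidelity by $\mathcal O(\sigma^{2s/(2a+2s+d)})$ for $a$-smoothing
operators, solutions of smoothness $s$, and $n$ samples with Gaussian noise of
variance $\sigma^2$. We prove sharper bounds which also decay in $n$. They
cover nonlinear operators, non-Gaussian noise and adversarial outliers. For a
class of linear operators and Gaussian noise we determine the worst-case error
up to constants, jointly in all parameters, with a lower bound valid for every
parameter choice rule. Without outliers, the method is minimax optimal except
in an explicit window of small noise levels, where it loses a factor of up to
$n^{s/(2a+2s+d)}$. A Huber smoothing of the fidelity removes this loss. We also
give an a posteriori parameter choice which attains the exact rate without
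knowledge of the smoothness.
\end{abstract}

\maketitle

\section{Introduction}

We consider the recovery of $\udag\in\bL^2(\Omega)$ from observations
\begin{equation}\label{eq:data}
\gobs_i=F(\udag)(x_i)+\xi_i+o_i,\qquad i=1,\dots,n.
\end{equation}
The possibly nonlinear operator $F$ maps into functions on a domain
$\M\subset\R^d$ and smooths by $a>d/2$ derivatives. The $\xi_i$ are independent
errors of size $\sigma$, and $o$ is an arbitrary vector of outliers with at
most $\eta n$ nonzero entries. The method under study is
\begin{equation}\label{eq:tik}
\hat u_\alpha\in\argmin_{u\in D(F)}\Big[\frac1n\sum_{i=1}^n
\big|F(u)(x_i)-\gobs_i\big|+\alpha\|u\|_{\bL^2(\Omega)}^2\Big].
\end{equation}

The robustness of such methods against impulsive noise was quantified in
\cite{hw14,kwh16,hw22}. B\"atz and Werner \cite{bw25} asked what this
robustness costs when the noise is Gaussian. For $\udag\in\bH^s_0(\Omega)$,
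$0<s<a$, $a\in\mathbb N$, $\eta=0$ and negligible discretization error, their
main result \cite[Cor.~4.7]{bw25} is
\begin{equation}\label{eq:bw}
\big(\E\|\hat u_\alpha-\udag\|_{\bL^2}^2\big)^{1/2}
=\mathcal O\big(\sigma^{\frac{2s}{2a+2s+d}}\big).
\end{equation}
This is the minimax rate for continuous white noise of level $\sigma$. The
samples \eqref{eq:data}, however, correspond to the level $\sigma/\sqrt n$. So
\eqref{eq:bw} does not decide whether \eqref{eq:tik} is optimal for the data it
receives.

Rates in $n$ are known in related settings. For least squares fitting see
\cite{bhmr07,rbm19}. For linear inverse problems with the absolute deviation
loss, Hable \cite{h13} obtained rates approaching $n^{-1/5}$ for the squared
error. In direct regression with a fixed noise distribution, robust splines
attain the optimal power of $n$ \cite{k20,k22}. Contaminated regression is
treated in \cite{c19,zw23,ln26}, and DeVore et al.\ \cite{dnpps25} determined
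minimax rates for direct regression jointly in $\sigma$ and $n$. We are not
aware of earlier two-sided bounds for \eqref{eq:tik} that are uniform in
$\sigma$ and $n$.

Our aim is to provide such bounds. Let $\|\udag\|_{\bH^s}\le\rho$ and write
\[
h:=n^{-1/d},\qquad b:=a+\tfrac d2,\qquad a':=a-\tfrac d2,\qquad
\delta:=\sigma/\rho,
\]
so that the exponent in \eqref{eq:bw} is $s/(b+s)$. Define
\begin{equation}\label{eq:scales}
\lambda:=\max\Big\{\big(\delta(n^{-1/2}+\eta)\big)^{\frac1{b+s}},\,
\eta^{\frac1d},\,h\Big\},\qquad
\kappa:=\big(\delta^{a'}n^{-a}\big)^{\frac1{b^2+a's}}.
\end{equation}
For Gaussian noise and the linear operators specified below, the minimax error
is of order $\rho\lambda^s$. Our main result, Theorem~\ref{thm:main}, says that
the worst-case error of \eqref{eq:tik} under the best parameter choice rule is
of exact order
\begin{equation}\label{eq:exact}
\rho\lambda^s+\min\big\{\rho\kappa^s,\ \sigma h^{-a}\big\}.
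\end{equation}
For $\eta=0$ and $\delta\ge h^{(a'+s)/2}$, this improves \eqref{eq:bw} by
replacing $\sigma$ with $\sigma/\sqrt n$, and that upper bound holds for
nonlinear operators too. In the window $h^{a+s}\ll\delta\ll h^{(a'+s)/2}$, the
second term dominates, and no choice of $\alpha$ makes \eqref{eq:tik}
order-optimal.

Section 2 bounds the sampled data fidelity from below. Section 3 derives error
bounds and rates, and gives an a posteriori parameter choice, as asked for in
\cite[Sec.~6]{bw25}. Section 4 contains the matching lower bounds, and
Section 5 concludes.

\section{Estimates for the sampled data fidelity}

\subsection{General setup}

Let $\Omega\subset\R^{d'}$ and $\M\subset\R^d$ be bounded domains with smooth
boundary. Norms and inner products without subscript are those of
$\bL^2(\Omega)$. By $\bH_0^t(\Omega)$ we mean the closure of
$C_c^\infty(\Omega)$ in $\bH^t(\R^{d'})$, and $\bH^{-t}(\Omega)$ is its dual.
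Fix real numbers $a>d/2$ and $0<s\le a$. Throughout we assume the following,
with $\sigma,\rho,c_0>0$ and $C_F,C_X\ge1$.
\begin{enumerate}
\item[(A1)] $F:D(F)\subset\bL^2(\Omega)\to\bH^a(\M)$ satisfies, for all
$u,v\in D(F)$,
\[
\|u-v\|_{\bH^{-a}}\le C_F\|F(u)-F(v)\|_{\bL^2(\M)},\qquad
\|F(u)-F(v)\|_{\bH^a}\le C_F\|u-v\|.
\]
\item[(A2)] $\udag\in D(F)\cap\bH_0^s(\Omega)$ and $\|\udag\|_{\bH^s}\le\rho$.
\item[(A3)] The points $x_i\in\M$ have mutual distances at least $h/C_X$, and
every point of $\M$ is within $C_Xh$ of one of them.
\item[(A4)] The $\xi_i$ are independent, $\E\xi_i^2\le\sigma^2$, and
\[
\min\{\Prob[\xi_i\le t\sigma],\Prob[\xi_i\ge-t\sigma]\}\ge\tfrac12+c_0t,
\qquad 0\le t\le1.
\]
The random vector $o$ may depend on $\xi$ in any way. It has at most $\eta n$
nonzero entries, where $\eta\in\{0,\frac1n,\dots,1\}$.
\end{enumerate}
Conditions (A1) and (A2) are those of \cite{bw25}, extended to real $a$ and to
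$s=a$. Condition (A3) takes the place of the abstract discretization hypotheses
made there. \textbf{Gaussian noise} means $\xi_i\sim\mathcal N(0,\sigma^2)$,
which satisfies (A4). The next condition is used only where stated.
\begin{enumerate}
\item[(A5)] $F=T$ is linear on $\bL^2(\Omega)$. Each $\psi\in C_c^\infty(\M)$
has a preimage $T^{-1}\psi\in\bH^s_0(\Omega)$ with
$\|T^{-1}\psi\|_{\bH^t}\le C_F\|\psi\|_{\bH^{a+t}(\R^d)}$ for $t\in\{0,s\}$.
Moreover, $\operatorname{dist}(x_i,\partial\M)\ge h/C_X$ for all $i$.
\end{enumerate}
Under (A5), the minimizer \eqref{eq:tik} exists and is unique. In general, our
statements refer to any measurable choice of global minimizers, provided they
exist.

Constants $c,C>0$, and those implicit in $\asymp$, depend only on
$a,s,\Omega,\M,C_F,C_X,c_0$, never on $n,\sigma,\rho,\eta,\alpha$. We write
$\|Y\|_p=(\E|Y|^p)^{1/p}$ for random variables, and we often use $a'+b=2a$ and
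$a'+d=b$.

Duality, (A1) and the interpolation inequality
$\|v\|_{\bH^{-s}}\le C\|v\|_{\bH^{-a}}^{s/a}\|v\|^{1-s/a}$ give, for
$u\in D(F)$ and all $r>0$,
\begin{equation}\label{eq:source}
|\langle\udag,u-\udag\rangle|\le C\rho r^s
\big(r^{-a}\|F(u)-F(\udag)\|_{\bL^2(\M)}+\|u-\udag\|\big).
\end{equation}

For $\tau>0$ let $\phi_\tau$ be Huber's function \cite{h64}, equal to
$t^2/(2\tau)$ for $|t|\le\tau$ and to $|t|-\tau/2$ otherwise. Let
$\phi_0(t)=|t|$. These functions are even, convex, $1$-Lipschitz and
nonincreasing in $\tau$, and
\begin{equation}\label{eq:huber}
\phi_\tau(t+t')\le2\phi_\tau(t)+2\phi_\tau(t'),\qquad
|t|\le\sqrt{2\tau\phi_\tau(t)}+2\phi_\tau(t).
\end{equation}
We set $\Phi_\tau(w):=\frac1n\sum_i\phi_\tau(w(x_i))$. We denote by
$\hat u_{\alpha,\tau}$ a minimizer of \eqref{eq:tik} with $\phi_\tau$ in place
of $|\cdot|$, so that $\hat u_{\alpha,0}=\hat u_\alpha$.

\subsection{Sampling inequalities}

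The first lemma is a norming set argument of the kind used in scattered data
approximation \cite{nww05}. Let $B$ be the unit ball of $\R^d$ and $|\cdot|_a$
the top-order Sobolev--Slobodeckij seminorm on $B$. Functions in $\bH^a(\M)$
are extended to $\R^d$ by a fixed bounded linear extension operator.

\begin{lemma}\label{lem:cells}
There is a constant $K\ge1$ such that, for $Kh\le\ell\le1$, the domain $\M$ has
a partition into at most $C\ell^{-d}$ cells $Q_j\subset z_j+\ell B$ with the
following properties. The set $I_j=\{i:x_i\in Q_j\}$ has $m_j\asymp n\ell^d$
elements. With $y_i=(x_i-z_j)/\ell$ for $i\in I_j$,
\begin{equation}\label{eq:norming}
\|g\|_{\bH^a(B)}\le C\Big(\frac1{m_j}\sum_{i\in I_j}|g(y_i)|+|g|_a\Big),
\qquad g\in\bH^a(B).
\end{equation}
For $w\in\bH^a(\M)$, the functions $w_j=w(z_j+\ell\,\cdot)$ satisfy
\begin{equation}\label{eq:overlap}
\sum_j|w_j|_a^2\le C\ell^{2a-d}\|w\|_{\bH^a}^2.
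\end{equation}
\end{lemma}

\begin{proof}
By (A3) and comparison of volumes, a ball of radius $t\ge3C_Xh$ contains at
most $Cnt^d$ sampling points, and at least $cnt^d$ if it lies in $\M$.

Let $\{z_j\}$ be a maximal $\ell$-separated subset of $\M$, and assign each
point of $\M$ to a nearest $z_j$. There are at most $C\ell^{-d}$ balls
$z_j+\ell B$, and they have bounded overlap. Scaling gives \eqref{eq:overlap}.
The cell $Q_j$ contains $\M\cap(z_j+\frac\ell2B)$, and hence, by the interior
cone property, a ball of radius $c\ell$. So $m_j\asymp n\ell^d$ for large $K$.

Let $B'\subset B$ be the rescaled inner ball, and let $P$ be a polynomial of
degree less than $a$. The supremum of $|P|$ over the concentric ball of half
the radius is at least $c\|P\|_{C^1(B)}$. This follows from the equivalence of
norms, and by compactness $c$ does not depend on the position of $B'$. Thus
$|P|\ge c\|P\|_{\bH^a(B)}$ on a ball of fixed radius inside $B'$. For large $K$
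this ball contains at least $cm_j$ of the $y_i$, which proves
\eqref{eq:norming} for $P$. For general $g$, the Bramble--Hilbert lemma
\cite{ds80} provides such a $P$ with $\|g-P\|_{\bH^a(B)}\le C|g|_a$. As
$\bH^a(B)$ embeds into $C(\bar B)$, the triangle inequality gives
\eqref{eq:norming}.
\end{proof}

\begin{lemma}\label{lem:interp}
For all $\mu\ge0$, $r\ge h$ and $w\in\bH^a(\M)$,
\[
\|w\|_{\bL^2(\M)}+r^{d/2}\|w\|_{\bL^\infty}\le
C\Big(\sqrt{\mu\Phi_\mu(w)}+r^{-d/2}\Phi_\mu(w)+r^a\|w\|_{\bH^a}\Big).
\]
\end{lemma}

\begin{proof}
If $Kr>1$, this follows from Sobolev's embedding. Otherwise use
Lemma~\ref{lem:cells} with $\ell=Kr$. Let $p_j$ be the mean of
$\phi_\mu(w(x_i))$ over $i\in I_j$, so that $\sum_jp_j\le Cr^{-d}\Phi_\mu(w)$.
By \eqref{eq:norming}, \eqref{eq:huber} and Jensen's inequality,
$\sup_{Q_j}|w|\le C(\sqrt{\mu p_j}+p_j+|w_j|_a)$. The square of the left-hand
side of the claim is at most $Cr^d\sum_j\sup_{Q_j}|w|^2$. Now use
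$\sum_jp_j^2\le(\sum_jp_j)^2$ and \eqref{eq:overlap}.
\end{proof}

\subsection{Bounding the influence of the noise}

Without outliers, a residual $w$ changes the data fidelity by
\[
D_\tau(w):=\frac1n\sum_{i=1}^nf_i(w(x_i)),\qquad
f_i(t):=\phi_\tau(t-\xi_i)-\phi_\tau(\xi_i).
\]
For $\tau=0$, the triangle inequality bounds this from below with a loss of
order $\sigma$, which is the loss behind \eqref{eq:bw}. We reduce the loss to
$\sigma/n$ per cell. Within a cell we use the peeling and convexity devices of
M-estimation, see \cite{vdg00}.

\begin{proposition}\label{prop:key}
Let $\tau=0$, or let $\tau>0$ and the noise be Gaussian. Put $\mu=\sigma+\tau$.
For $0<\ell\le1$ there is a random variable $Z_\ell\ge0$, depending only on
$\xi$, such that
\begin{equation}\label{eq:key}
D_\tau(w)\ge c\,\Phi_\mu(w)-\frac{\ell^{2a}}{2C_F^2\mu}\|w\|_{\bH^a}^2-Z_\ell
\qquad\text{for all }w\in\bH^a(\M).
\end{equation}
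With $N_\ell=\min\{n,\ell^{-d}\}$ we have $\E Z_\ell\le C\sigma^2N_\ell/(\mu n)$.
For Gaussian noise and $p\ge2$, also
$\|Z_\ell-\E Z_\ell\|_p\le C_p\sigma^2\sqrt{N_\ell}/(\mu n)$.
\end{proposition}

\begin{proof}
Dividing $w,\xi,\sigma,\tau$ by $\mu$, we may assume $\mu=1$. It suffices to
prove \eqref{eq:key} with any constant in place of $1/(2C_F^2)$, since $\ell$
can then be replaced by $c\ell$. Let $p=1$, or let $p\ge1$ be arbitrary in the
Gaussian case; constants in moment bounds may depend on $p$. We construct
$Z_\ell=\frac1n\sum_jW_j$ from at most $CN_\ell$ independent variables
$W_j\ge0$ with $\|W_j\|_p\le C\sigma^2$. This gives the bound on the mean. The
bound on the centered moments follows from the Marcinkiewicz--Zygmund
inequality $\|\sum_j(W_j-\E W_j)\|_p\le C_p(\sum_j\|W_j\|_p^2)^{1/2}$.

\emph{Step 1: one observation.} We claim
\begin{equation}\label{eq:one}
\E f_i(t)\ge c\,\phi_1(t),\qquad
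f_i(t)\ge\tfrac12\phi_1(t)-2\phi_\tau(\xi_i).
\end{equation}
The second bound follows from \eqref{eq:huber} and $\phi_\tau\ge\phi_1$. For
the first, let $U$ be independent of $\xi$ and uniform on $[-1,1]$. Then
$\phi_\tau(t)+\tau/2=\E|t-\tau U|$, so for $t\ge0$
\[
\E f_i(t)=\int_0^t\big(2\Prob[\xi_i+\tau U\le y]-1\big)\,\mathrm dy.
\]
The integrand is at least $c\min\{y,1\}$. For $\tau=0$ this is (A4). For
$\tau>0$, the variable $\xi_i+\tau U$ is symmetric, and its density at
$|y|\le1$ is
\[
\frac{\Prob[|\xi_i-y|\le\tau]}{2\tau}
\ge\frac{c\min\{\sigma,\tau\}}{\sigma\tau}\ge c,
\]
because $[y-\tau,y+\tau]\cap[-2\sigma,2\sigma]$ has length at least
$\min\{\sigma,\tau\}$. The case $t<0$ is analogous.

The function $f_i-\phi_\tau$ vanishes at $0$ and has Lipschitz constant at most
$L_i=\min\{2,|\xi_i|/\tau\}$, with $L_i=2$ if $\tau=0$. Moreover,
\begin{equation}\label{eq:mom}
\|L_i\|_{4p}\le C\sigma,\qquad\|\phi_\tau(\xi_i)\|_{2p}\le C\sigma^2.
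\end{equation}
Indeed, if $\tau\le\frac12$, then $\sigma\ge\frac12$ and
$\phi_\tau(\xi_i)\le|\xi_i|$. If $\tau>\frac12$, then $L_i\le2|\xi_i|$,
$\phi_\tau(\xi_i)\le\xi_i^2$, and $\xi_i$ is Gaussian.

If $\ell<Kh$, then $n\le CN_\ell$, and by \eqref{eq:one} we can take
$W_i=2\phi_\tau(\xi_i)$. From now on let $\ell\ge Kh$.

\emph{Step 2: fluctuations in a cell.} Fix a cell from Lemma~\ref{lem:cells}.
Write $m=m_j$ and $\|g\|_*=\|g\|_{\bH^a(B)}$, and let sums over $i$ run over
$I_j$. The functional
\[
\Psi(g):=\sum_if_i(g(y_i))+m|g|_a^2
\]
is convex, and $\Psi(0)=0$. If $\|g\|_*\le1$, then $|g(y_i)|\le C$, so
$\phi_1(g(y_i))\ge cg(y_i)^2$. By \eqref{eq:one} and \eqref{eq:norming} there
is therefore a constant $c_1>0$ with
\begin{equation}\label{eq:curv}
\E\Psi(g)\ge2c_1m\|g\|_*^2\qquad\text{if }\|g\|_*\le1.
\end{equation}
Let $X(r)=\sup_{\|g\|_*\le r}|\Psi(g)-\E\Psi(g)|$. Centering removes
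deterministic terms, so $f_i$ can be replaced by $f_i-\phi_\tau$ here. Let
$\zeta_i$ be independent random signs, and let $k_i\in\bH^a(B)$ represent
evaluation at $y_i$, so that $\|k_i\|_*\le C$. We apply symmetrization and
then, conditionally on $\xi$, the contraction principle
\cite[Thm.~4.12]{lt91}:
\begin{align*}
\|X(r)\|_{4p}
&\le2\Big\|\sup_{\|g\|_*\le r}\Big|\sum_i\zeta_i(f_i-\phi_\tau)(g(y_i))\Big|
\Big\|_{4p}\\
&\le4\Big\|\sup_{\|g\|_*\le r}\Big|\sum_i\zeta_iL_ig(y_i)\Big|\Big\|_{4p}
=4r\Big\|\,\big\|\textstyle\sum_i\zeta_iL_ik_i\big\|_*\Big\|_{4p}.
\end{align*}
All moments of the norm of a Rademacher sum are comparable
\cite[Thm.~4.7]{lt91}, and the conditional second moment is
$\sum_iL_i^2\|k_i\|_*^2$. With \eqref{eq:mom} we get
\begin{equation}\label{eq:X}
\|X(r)\|_{4p}\le Cr\sigma\sqrt m.
\end{equation}

\emph{Step 3: small $g$.} Put $r_k=2^k\sigma/\sqrt m$ and
\[
Y:=X(r_0)+\sum_{k\ge1}\big(X(r_k)-c_1mr_{k-1}^2\big)_+.
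\]
Using \eqref{eq:curv} and the smallest $k\ge0$ with $\|g\|_*\le r_k$, we find
$\Psi(g)\ge c_1m\|g\|_*^2-Y$ whenever $\|g\|_*\le1$. From
$(x-y)_+\le x^4/y^3$ and \eqref{eq:X},
\[
\|Y\|_p\le C\sigma^2+C\sum_{k\ge1}\frac{(2^k\sigma^2)^4}{(4^k\sigma^2)^3}
\le C\sigma^2.
\]

\emph{Step 4: large $g$.} Let $A=\{X(1)>c_1m\}$. By \eqref{eq:X} and
$\sigma\le1$, we have $\Prob[A]\le Cm^{-2p}$. Outside $A$, we have
$\Psi\ge c_1m$ on the unit sphere, so convexity gives $\Psi(g)\ge c_1m\|g\|_*$
for $\|g\|_*\ge1$. On $A$ we use the second bound in \eqref{eq:one}. Since
$\sum_i\phi_1(g(y_i))\le Cm\min\{\|g\|_*^2,\|g\|_*\}$, in all cases
\[
\Psi(g)\ge c\sum_i\phi_1(g(y_i))-W_j,\qquad
W_j:=Y+2\cdot1_A\sum_i\phi_\tau(\xi_i).
\]
By H\"older's inequality and \eqref{eq:mom},
$\|W_j\|_p\le C\sigma^2+C\,\Prob[A]^{1/(2p)}m\sigma^2\le C\sigma^2$.

Finally take $g=w_j$, sum over the cells, divide by $n$, and use
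$m_j\le Cn\ell^d$ and \eqref{eq:overlap}. The $W_j$ are independent because the
$I_j$ are disjoint.
\end{proof}

\section{Error bounds and rates of convergence}

\subsection{Resulting error bounds}

For $\mu=\sigma+\tau$ and $0<\alpha\le1/\mu$, put $\ell=(\alpha\mu)^{1/(2a)}$
and
\[
\app(\alpha):=\rho\big(h^s+\ell^s+(\alpha\rho)^{\frac s{b-s}}\big),\qquad
\out(\alpha):=\mu\eta\ell^{-b}+\frac{\eta^{b/d}}\alpha.
\]
Outliers are handled through the supremum norm of the residual, an idea of
Hohage and Werner \cite{hw14}.

\begin{theorem}\label{thm:bounds}
Under the hypotheses of Proposition~\ref{prop:key},
\begin{equation}\label{eq:bound}
\|\hat u_{\alpha,\tau}-\udag\|\le
C\Big(\app(\alpha)+\out(\alpha)+\sqrt{Z_\ell/\alpha}\Big),
\end{equation}
where
\begin{equation}\label{eq:var}
\big(\E Z_\ell/\alpha\big)^{1/2}\le
C\min\big\{\sigma n^{-1/2}\ell^{-b},\ \sigma\ell^{-a}\big\}.
\end{equation}
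If $\tau=0$ and {\rm(A5)} holds, then \eqref{eq:bound} also holds with
$h^{-a}(\frac1n\sum_i\xi_i^2)^{1/2}$ in place of $\sqrt{Z_\ell/\alpha}$.
\end{theorem}

\begin{proof}
Estimate \eqref{eq:var} restates the bound on $\E Z_\ell$. Let
$v=\hat u_{\alpha,\tau}-\udag$ and $w=F(\hat u_{\alpha,\tau})-F(\udag)$. As
$\phi_\tau$ is $1$-Lipschitz, an outlier changes the $i$th increment of the
fidelity by at most $2|w(x_i)|$. Comparing the minimizer with $\udag$ thus
gives
\[
D_\tau(w)+\alpha\|v\|^2\le2\eta\|w\|_{\bL^\infty}
+2\alpha|\langle\udag,v\rangle|.
\]
By (A1), the middle term in \eqref{eq:key} has modulus at most
$\frac\alpha2\|v\|^2$. Hence $S^2:=\|v\|^2+\Phi_\mu(w)/\alpha$ satisfies
\begin{equation}\label{eq:S}
S^2\le C\Big(\frac{Z_\ell}\alpha+\frac\eta\alpha\|w\|_{\bL^\infty}
+|\langle\udag,v\rangle|\Big).
\end{equation}
For $r\ge\max\{h,\ell\}$, the right-hand side in Lemma~\ref{lem:interp} is at
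most $Cr^a(S+\alpha r^{-b}S^2)$. Together with \eqref{eq:source}, this shows
for $r_1,r_2\ge\max\{h,\ell\}$ that
\[
|\langle\udag,v\rangle|\le C\big(\rho r_1^sS+\alpha\rho r_1^{s-b}S^2\big),
\qquad
\frac\eta\alpha\|w\|_{\bL^\infty}\le
C\Big(\frac{\eta r_2^{a'}}\alpha S+\eta r_2^{-d}S^2\Big).
\]
For a large constant $\Lambda\ge1$ choose
\[
r_1=\max\{h,\ell,(\Lambda\alpha\rho)^{1/(b-s)}\},\qquad
r_2=\max\{\ell,(\Lambda\eta)^{1/d}\}.
\]
If $\eta>0$, then $\eta\ge1/n$ and so $r_2\ge h$. If $\eta=0$, the second
estimate is not needed. The terms with $S^2$ are now absorbed by the left-hand
side of \eqref{eq:S}. This leaves
$S\le C(\sqrt{Z_\ell/\alpha}+\rho r_1^s+\eta r_2^{a'}/\alpha)$. Since
$\ell^{a'}/\alpha=\mu\ell^{-b}$, we obtain \eqref{eq:bound}.

For the last assertion, fix $\chi\in C_c^\infty(B)$ with $0\le\chi\le1$ and
$\chi=1$ on $\frac12B$. For disjoint balls $z_j+rB$ with $r\le1$, and for
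$t\ge0$,
\begin{equation}\label{eq:bumps}
\Big\|\sum_j\omega_j\chi\Big(\frac{\cdot-z_j}r\Big)\Big\|_{\bH^t(\R^d)}
\le C_t\,r^{d/2-t}|\omega|_2.
\end{equation}
This follows by scaling for integer $t$, and by the interpolation inequality
otherwise. Let $\psi$ be this sum with $z_i=x_i$, $\omega=\xi$ and
$r=h/(3C_X)$, and put $u^*=\udag+T^{-1}\psi$. Then
\[
\gobs_i=Tu^*(x_i)+o_i,\qquad
\|u^*-\udag\|\le Ch^{-a}\Big(\frac1n\sum_i\xi_i^2\Big)^{1/2}.
\]
Repeat the argument with $v=\hat u_\alpha-u^*$ and $w=Tv$. Apart from outliers,
the increment of the fidelity is now exactly $\Phi_0(w)$. So \eqref{eq:S} holds
with $\mu=0$, without $Z_\ell$, and with $u^*$ in place of $\udag$. We have
$|\langle u^*,v\rangle|\le|\langle\udag,v\rangle|+\|u^*-\udag\|S$, and
\eqref{eq:source} applies to $v$ by linearity. The remaining steps, with
$\ell=0$, give the claim.
\end{proof}

\subsection{A priori parameter choice}

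From now on we assume
\begin{equation}\label{eq:nontrivial}
\sigma(n^{-1/2}+\eta)\le\rho.
\end{equation}
Then $\lambda\le1$ in \eqref{eq:scales}. Also $\kappa\le1$, because
\begin{equation}\label{eq:kappa}
\kappa^{b^2+a's}=(\delta n^{-1/2})^{a'}(n^{-1/2})^{b},\qquad
b^2+a's=a'(b+s)+db.
\end{equation}
Let $\alpha(t):=\min\{t^{2a}/\sigma,\ t^{b-s}/\rho\}$. For an estimator
$\hat u$, let $\risk(\hat u)$ be the supremum of
$(\E\|\hat u-\udag\|^2)^{1/2}$ over all $\udag$ and $o$ allowed by (A2) and
(A4).

\begin{theorem}\label{thm:upper}
\begin{enumerate}
\item[(a)] For $t=\max\{\lambda,\min\{\kappa,\delta^{1/(b+s)}\}\}$,
\[
\risk(\hat u_{\alpha(t)})\le
C\rho\Big(\lambda^s+\min\big\{\kappa^s,\delta^{\frac s{b+s}}\big\}\Big).
\]
If $\lambda^{-d}\le\sqrt n$, the right-hand side is at most $C\rho\lambda^s$.
\item[(b)] Under {\rm(A5)}, one of the choices $t=\lambda$ and
$t=\max\{\lambda,\kappa\}$ gives
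\[
\risk(\hat u_{\alpha(t)})\le
C\big(\rho\lambda^s+\min\{\rho\kappa^s,\sigma h^{-a}\}\big).
\]
\item[(c)] For Gaussian noise, $\tau=\rho\lambda^{a'+s}$ and
$\alpha=\lambda^{2a}/(\sigma+\tau)$ give
$\risk(\hat u_{\alpha,\tau})\le C\rho\lambda^s$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tau=0$, $\lambda\le t\le1$ and $\alpha=\alpha(t)$. Then $\ell\le t$ and
$\app(\alpha)\le3\rho t^s$. We have $\eta\le t^d$ and
$\delta(n^{-1/2}+\eta)\le t^{b+s}$.

If $\alpha=t^{2a}/\sigma$, then $\ell=t$. Hence
$\sigma(n^{-1/2}+\eta)\ell^{-b}\le\rho t^s$ and
$\eta^{b/d}/\alpha\le\sigma\eta t^{-b}\le\rho t^s$.

If $\alpha=t^{b-s}/\rho$, then $\ell^{2a}=\delta t^{b-s}$ and
$\eta^{b/d}/\alpha\le\rho t^s$. For $\nu\ge0$ we compute
\begin{equation}\label{eq:identity}
\Big(\frac{\sigma\nu\ell^{-b}}{\rho t^s}\Big)^{2a}
=\frac{(\delta\nu)^{a'}\nu^b}{t^{\,a'(b+s)+db}},\qquad
\Big(\frac{\sigma\ell^{-a}}{\rho t^s}\Big)^2=\frac\delta{t^{b+s}}.
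\end{equation}
The first quotient is at most $1$ for $\nu=\eta$, and it equals
$(\kappa/t)^{b^2+a's}$ for $\nu=n^{-1/2}$.

In both cases, $\out(\alpha)\le2\rho t^s$. Further,
$\sigma n^{-1/2}\ell^{-b}\le\rho t^s$ if $t\ge\kappa$, and the minimum in
\eqref{eq:var} is at most $\rho t^s$ if $t\ge\delta^{1/(b+s)}$. So
Theorem~\ref{thm:bounds} gives the bound in (a). If $n^{-1/2}\le\lambda^d$,
then \eqref{eq:kappa} shows $\kappa\le\lambda$.

For (b), the choice $t=\max\{\lambda,\kappa\}$ gives
$C\rho(\lambda^s+\kappa^s)$. The choice $t=\lambda$ gives
$C(\rho\lambda^s+\sigma h^{-a})$ by the last part of Theorem~\ref{thm:bounds}.

In (c) we have $\ell=\lambda$ and $\alpha\rho\le\lambda^{b-s}$, so
$\app(\alpha)\le3\rho\lambda^s$. Moreover,
$\sigma n^{-1/2}\lambda^{-b}\le\rho\lambda^s$, and $\eta\le\lambda^d$ gives
$\eta^{b/d}/\alpha\le(\sigma+\tau)\eta\lambda^{-b}\le2\rho\lambda^s$.
\end{proof}

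\begin{remark}
For $\eta=0$, the bound in (a) never exceeds $C\rho(\delta^{s/(b+s)}+h^s)$,
which is \eqref{eq:bw} with an explicit discretization error. If
$\delta\ge h^{(a'+s)/2}$, then $\lambda^{-d}\le\sqrt n$, and the bound is
$C\rho(\delta/\sqrt n)^{2s/(2a+2s+d)}$. This includes fixed $\sigma$ with
$n\to\infty$. It requires neither linearity nor Gaussian noise.
\end{remark}

\subsection{A posteriori parameter choice}

We use the balancing principle in the form of Goldenshluger and Lepski
\cite{gl11}. Let $\tau=0$ and
\[
\noi(\alpha):=\sigma n^{-1/2}\max\{\ell,h\}^{-b}+\out(\alpha).
\]
This function is nonincreasing and involves neither $s$ nor $\rho$. On the grid
$\mathcal A=\{2^{-k}/\sigma:0\le k\le k_0\}$, let $\hat\alpha$ be the largest
minimizer of
\[
\Gamma(\alpha):=\max_{\beta\in\mathcal A,\ \beta\le\alpha}
\big(\|\hat u_\alpha-\hat u_\beta\|-\gamma\,\noi(\beta)\big)_+
+\gamma\,\noi(\alpha).
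\]

\begin{theorem}\label{thm:lepski}
Let the noise be Gaussian. Assume {\rm(A5)} or
$\min\mathcal A\ge h^{2a}/\sigma$. For every sufficiently large constant
$\gamma$,
\[
\risk(\hat u_{\hat\alpha})\le
C\gamma\min_{\alpha\in\mathcal A}\big(\app(\alpha)+\noi(\alpha)\big).
\]
If {\rm(A5)} holds and $\min\mathcal A\le h^{2a}/\max\{\sigma,\rho\}$, then
$\hat u_{\hat\alpha}$ attains the rate \eqref{eq:exact}.
\end{theorem}

\begin{proof}
For $\alpha\in\mathcal A$ with $\ell\ge h$ let
$\Delta_\alpha=\alpha^{-1}(Z_\ell-\E Z_\ell-\sigma\ell^{-d}/n)_+$. Let also
$\Delta_0=h^{-2a}(\frac1n\sum_i\xi_i^2-2\sigma^2)_+$. We use
$(x-y)_+\le|x|^p/y^{p-1}$ with $p=(4b+2)/d$. Proposition~\ref{prop:key} and the
Marcinkiewicz--Zygmund inequality give
\[
\E\Delta_\alpha\le C\frac{\sigma^2}n\ell^{dp/2-2b}=C\frac{\sigma^2}n\ell,
\qquad
\E\Delta_0\le C\sigma^2h^{-2a}n^{-p/2}\le C\frac{\sigma^2}n.
\]
The values of $\ell$ decrease geometrically. Thus
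$\Delta^2:=\Delta_0+\sum_\alpha\Delta_\alpha$ satisfies
$\E\Delta^2\le C\sigma^2/n\le C\,\noi(\alpha)^2$ for all $\alpha\in\mathcal A$.
Apply \eqref{eq:bound} if $\ell\ge h$, and its variant under (A5) if $\ell<h$.
This gives a constant $C_1$ with
\[
\|\hat u_\alpha-\udag\|\le C_1\big(\app(\alpha)+\noi(\alpha)+\Delta\big)
\qquad\text{for all }\alpha\in\mathcal A.
\]
For $\gamma\ge2C_1$, monotonicity of $\app$ and $\noi$ yields
$\Gamma(\alpha)\le2C_1(\app(\alpha)+\Delta)+\gamma\,\noi(\alpha)$. By the
definition of $\Gamma$,
$\|\hat u_{\hat\alpha}-\hat u_\alpha\|\le\Gamma(\hat\alpha)+\Gamma(\alpha)
\le2\Gamma(\alpha)$. The triangle inequality proves the first claim.

The parameters in Theorem~\ref{thm:upper}(b) lie between
$h^{2a}/\max\{\sigma,\rho\}$ and $1/\sigma$. The proof of that theorem shows
that, at one of them, $\app+\noi$ is bounded by a multiple of \eqref{eq:exact}.
Rounding to the grid changes $\app+\noi$ by a bounded factor.
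\end{proof}

\section{Exact rates and optimality in the Gaussian case}

In this section the noise is Gaussian, and (A1)--(A5) and
\eqref{eq:nontrivial} hold.

\subsection{Test functions and the minimax rate}

\begin{lemma}\label{lem:test}
For $0<r\le1$ there are $\chi_1,\dots,\chi_N\in C_c^\infty(\M)$ with
$r^{-d}\le N\le Cr^{-d}$, values in $[0,1]$ and disjoint supports, such that
each support contains fewer than $nr^d$ sampling points. For a constant $K'$
and $r\ge K'h$, each $\chi_j$ equals $1$ at $cnr^d$ or more sampling points.
For $\omega\in\R^N$, the function $u=T^{-1}\sum_j\omega_j\chi_j$ satisfies
\[
\|u\|\asymp r^{-a'}|\omega|_2,\qquad\|u\|_{\bH^s}\le Cr^{-a'-s}|\omega|_2.
\]
\end{lemma}

\begin{proof}
A fixed cube in $\M$ contains $\lceil2/r\rceil^d\ge2r^{-d}$ disjoint balls of
radius $cr$. At most $r^{-d}$ of them contain $nr^d$ or more sampling points.
Place a rescaled copy of $\chi$ in each of the others. The lower bound on the
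number of points follows from the count in the proof of Lemma~\ref{lem:cells}.
The upper norm bounds follow from (A5) and \eqref{eq:bumps}. For the lower one,
use $C_F\|u\|\ge\|Tu\|_{\bH^a}$ and sum the squared top-order seminorms of $Tu$
over the disjoint balls.
\end{proof}

In particular, for a small constant $\epsilon_0\in(0,\frac12]$, the single bump
$u_r:=\epsilon_0\rho r^{a'+s}T^{-1}\chi_1$ satisfies
\begin{equation}\label{eq:single}
\|u_r\|_{\bH^s}\le\rho,\qquad\|u_r\|\asymp\rho r^s,\qquad
\Phi_0(Tu_r)\le\tfrac12\rho r^{b+s}.
\end{equation}
The next result supplies the benchmark. Its lower bound combines Assouad's
method \cite{t09} with the two-point argument familiar from contamination
models, cf.\ \cite{cgr18}.

\begin{proposition}\label{prop:minimax}
We have $\inf_{\hat u}\risk(\hat u)\asymp\rho\lambda^s$, where the infimum is
over all measurable functions of $\gobs$.
\end{proposition}

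\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(c). We show
$\risk(\hat u)\ge c\rho r^s$ for three values of $r$ whose maximum is
comparable to $\lambda$.

First let $r^{b+s}=\delta n^{-1/2}$ and $o=0$. For a small constant
$\epsilon\le1$, the functions
$u^\omega=\epsilon\rho r^{a+s}T^{-1}\sum_j\omega_j\chi_j$,
$\omega\in\{0,1\}^N$, satisfy (A2), and
$\|u^\omega-u^{\omega'}\|^2\ge c\rho^2r^{2s+d}|\omega-\omega'|_1$. If
$|\omega-\omega'|_1=1$, the Kullback--Leibler divergence between the data
distributions is at most $nr^d\rho^2r^{2a+2s}/(2\sigma^2)=\frac12$. By
Assouad's lemma \cite[Thm.~2.12]{t09}, every estimator of $\omega$ then has
worst-case expected Hamming loss at least $cN$. Applying this to the $u^\omega$
nearest to $\hat u$ gives $\risk(\hat u)^2\ge c\rho^2r^{2s}$.

Next let $r^d=\max\{\eta,1/n\}$. Then $Tu_r$ is nonzero at fewer than
$\max\{\eta n,1\}$ sampling points, hence at no more than $\eta n$. The pairs
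$(\udag,o)=(u_r,0)$ and $(0,(Tu_r(x_i))_i)$ produce the same data, so
$\risk(\hat u)\ge\|u_r\|/2$.

Finally let $\eta>0$ and $r^{b+s}=\delta\eta$. Let $G^0$ and $G^1$ be
outlier-free data for $0$ and $u_r$, coupled maximally in each coordinate and
independently across coordinates. Then
$\Prob[G^0_i\ne G^1_i]\le|Tu_r(x_i)|/\sigma$. By \eqref{eq:single}, the
expected number of differing coordinates is at most $\eta n/2$. For $\udag=0$,
put $o=G^1-G^0$ if at most $\eta n$ coordinates differ, and $o=0$ otherwise.
The resulting data equal $G^1$ with probability at least $\frac12$. Hence
$\risk(\hat u)\ge c\|u_r\|$.
\end{proof}

\subsection{The exact rate of $\bL^1$ data fitting}

Two effects limit \eqref{eq:tik}. For large $\alpha$, the method discards
narrow features, as is well known for $\bL^1$ fitting in imaging \cite{ce05}.
For small $\alpha$, it fits the noise. We first quantify the second effect,
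simultaneously for all small $\alpha$.

\begin{lemma}\label{lem:overfit}
There are constants $c_2,\ell_0>0$ with the following property. Let
$K'h\le\ell\le\ell_0$, $V=\sigma n^{-1/2}\ell^{-b}$ and
$\beta=\ell^{2a}/\sigma$. If $o=0$ and $\|\udag\|\le c_2V$, then
\[
\Prob\big[\|\hat u_\alpha-\udag\|\ge c_2V\text{ for all }0<\alpha\le\beta\big]
\ge\tfrac1{64}.
\]
\end{lemma}

\begin{proof}
We construct a competitor which lowers the fidelity by a multiple of
$\beta V^2$. Proposition~\ref{prop:key} then shows that no function close to
$\udag$ can do so.

Let $m=n\ell^d$, so that $\beta V^2=\sigma/m$. Take the $\chi_j$ of
Lemma~\ref{lem:test} with $r=\ell$. For a small $\epsilon>0$ put
$t_{ij}=\epsilon\sigma m^{-1/2}\chi_j(x_i)$. There is a constant $c_3>0$,
independent of $\epsilon$, with
$(4c_3\epsilon\sigma)^2\le\sum_it_{ij}^2\le(\epsilon\sigma)^2$. We have
\[
G_j:=\sum_i\big(|\xi_i|-|\xi_i-t_{ij}|\big)\ge
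\sum_it_{ij}\sgn\xi_i-2\sum_it_{ij}1_{\{0\le\xi_i\le t_{ij}\}}.
\]
The first term on the right is a Rademacher sum. By symmetry and the
Paley--Zygmund inequality, it is at least $2c_3\epsilon\sigma$ with probability
at least $\frac3{32}$. The subtracted term has mean at most $\epsilon^2\sigma$.
If $\epsilon\le c_3/32$, it therefore exceeds $c_3\epsilon\sigma$ with
probability at most $\frac1{32}$. So $J=\{j:G_j\ge c_3\epsilon\sigma\}$
satisfies $\E\#J\ge N/16$, and the event $A=\{\#J\ge N/32\}$ has probability at
least $\frac1{32}$.

Let $\psi=\epsilon\sigma m^{-1/2}\sum_{j\in J}\chi_j$ and $c_4=c_3/128$. On $A$,
\[
D_0(\psi)=-\frac1n\sum_{j\in J}G_j\le-4c_4\epsilon\beta V^2,\qquad
\|T^{-1}\psi\|\le C\epsilon V.
\]
If $\|\udag\|\le\epsilon V$, then $\|\udag+T^{-1}\psi\|^2\le C\epsilon^2V^2$.
Fix $\epsilon$ so small that this is at most $c_4\epsilon V^2$. Comparing
$\hat u_\alpha$ with $\udag+T^{-1}\psi$ gives, on $A$ and for all
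$\alpha\le\beta$,
\[
D_0\big(T(\hat u_\alpha-\udag)\big)\le D_0(\psi)+\beta\|\udag+T^{-1}\psi\|^2
\le-3c_4\epsilon\beta V^2.
\]
On the other hand, Proposition~\ref{prop:key} at a scale $\Lambda\ell\le1$
gives
\[
D_0\big(T(\hat u_\alpha-\udag)\big)\ge
-\Lambda^{2a}\beta\|\hat u_\alpha-\udag\|^2-Z_{\Lambda\ell},\qquad
\E Z_{\Lambda\ell}\le C\Lambda^{-d}\beta V^2.
\]
By Markov's inequality we can fix a constant $\Lambda\ge1$ such that
$Z_{\Lambda\ell}>c_4\epsilon\beta V^2$ has probability at most $\frac1{64}$.
Put $\ell_0=1/\Lambda$. With probability at least $\frac1{64}$, we obtain
$\|\hat u_\alpha-\udag\|^2\ge2c_4\epsilon\Lambda^{-2a}V^2$ for all
$\alpha\le\beta$. Take $c_2=\min\{\epsilon,(2c_4\epsilon)^{1/2}\Lambda^{-a}\}$.
\end{proof}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A5)}, Gaussian noise and $\sigma(n^{-1/2}+\eta)\le\rho$.
Then, uniformly in $n,\sigma,\rho$ and $\eta$,
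\[
\inf_{\hat\alpha}\risk(\hat u_{\hat\alpha})\asymp
\rho\lambda^s+\min\big\{\rho\kappa^s,\ \sigma h^{-a}\big\}.
\]
The infimum is over all measurable rules $\hat\alpha=\hat\alpha(\gobs)>0$,
which may use all parameters of the model.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(b), and
Proposition~\ref{prop:minimax} gives the lower bound $c\rho\lambda^s$. Put
\[
\ell=\max\big\{K'h,\ (\delta\kappa^{b-s})^{1/(2a)}\big\},
\]
and define $V$ and $\beta$ as in Lemma~\ref{lem:overfit}. By
\eqref{eq:identity} with $t=\kappa$ and $\nu=n^{-1/2}$,
\[
V=\min\big\{(K')^{-b}\sigma h^{-a},\ \rho\kappa^s\big\},\qquad
\beta\ge\kappa^{b-s}/\rho.
\]
It remains to prove the lower bound $cV$. If $\ell>\ell_0$, then
$V\le C\sigma n^{-1/2}\le C\rho\lambda^s$, and we are done. So let
$\ell\le\ell_0$.

For a small constant $\vartheta\le1$, put
$r=\vartheta(V/\rho)^{1/s}\le\vartheta\kappa\le1$. Take $\udag=u_r$ and $o=0$.
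By \eqref{eq:single}, $\|\udag\|\asymp\vartheta^sV$, so $\|\udag\|\le c_2V$ for
small $\vartheta$. Lemma~\ref{lem:overfit} thus covers all $\alpha\le\beta$.

Now let $\alpha\ge\beta$. Comparing $\hat u_\alpha$ with
$\hat u_\alpha-t\udag$ in \eqref{eq:tik} and letting $t\searrow0$ shows that
$2\alpha\langle\hat u_\alpha,\udag\rangle\le\Phi_0(T\udag)$, whatever the data.
By \eqref{eq:single},
\[
\frac{\langle\hat u_\alpha,\udag\rangle}{\|\udag\|^2}
\le\frac{Cr^{b-s}}{\rho\beta}\le C\vartheta^{b-s}\le\frac12
\]
for small $\vartheta$. Hence $\|\hat u_\alpha-\udag\|\ge\|\udag\|/2\ge cV$.

Altogether, $\inf_{\alpha>0}\|\hat u_\alpha-\udag\|\ge cV$ with probability at
least $\frac1{64}$, which proves the claim.
\end{proof}

The last estimate shows that even an oracle which knows $\udag$ and the noise
cannot avoid the loss by its choice of $\alpha$.

\begin{corollary}\label{cor:window}
In Theorem~\ref{thm:main} let $\eta=0$, and define
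\[
\delta_1=h^{(a'+s)/2}\ \ge\ \delta_2=h^{a+as/b}\ \ge\ \delta_3=h^{a+s}.
\]
Then
\[
\inf_{\hat\alpha}\risk(\hat u_{\hat\alpha})\asymp\rho\cdot
\begin{cases}
(\delta/\sqrt n)^{s/(b+s)},&\delta_1\le\delta\le\sqrt n,\\
(\delta^{a'}n^{-a})^{s/(b^2+a's)},&\delta_2\le\delta\le\delta_1,\\
\delta\,n^{a/d},&\delta_3\le\delta\le\delta_2,\\
n^{-s/d},&\delta\le\delta_3.
\end{cases}
\]
With $\theta=\frac{sdb}{(b+s)(b^2+a's)}$, the ratio to the minimax risk is of
order
\[
\max\Big\{1,\ \min\big\{(\delta_1/\delta)^\theta,\
(\delta/\delta_3)^{b/(b+s)}\big\}\Big\}.
\]
It is largest at $\delta=\delta_2$, where it is of order $n^{s/(2a+2s+d)}$ and
the risk is of order $\rho\delta^{s/(b+s)}$, as in \eqref{eq:bw}.
\end{corollary}

\begin{proof}
Let $\lambda_1=(\delta h^{d/2})^{1/(b+s)}$. Then $\lambda=\max\{\lambda_1,h\}$,
and $\lambda_1\ge h$ if and only if $\delta\ge\delta_3$. From \eqref{eq:kappa}
we get $(\kappa/\lambda_1)^{b^2+a's}=(\sqrt h/\lambda_1)^{db}$. Therefore
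\[
\frac{\kappa^s}{\lambda_1^s}=\Big(\frac{\delta_1}\delta\Big)^\theta,\qquad
\frac{\delta h^{-a}}{\lambda_1^s}=\Big(\frac\delta{\delta_3}\Big)^{\frac b{b+s}}.
\]
The first ratio decreases in $\delta$ and the second increases. At
$\delta=\delta_2$ we have $\kappa^s=\delta h^{-a}=\delta^{s/(b+s)}=h^{as/b}$,
so both equal $n^{s/(2(b+s))}$. Finally, $\delta h^{-a}\le h^s$ for
$\delta\le\delta_3$. Insert these relations into Theorem~\ref{thm:main} and
Proposition~\ref{prop:minimax}.
\end{proof}

\subsection{Test problem}

The example of \cite{hw14,bw25} is the solution operator $T:u\mapsto g$ of
$-g''=u$ on $(0,1)$ with $g(0)=g(1)=0$, sampled at $x_i=(2i-1)/(2n)$. It maps
$\bL^2$ boundedly into $\bH^2$. For $\psi\in C_c^\infty(0,1)$ we have
$T^{-1}\psi=-\psi''$ and $\langle u,\psi\rangle=-\langle Tu,\psi''\rangle$. So
(A1), (A3) and (A5) hold with $a=2$ and $d=1$. For $s=\frac32$, $\rho=1$ and
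$\eta=0$, the worst-case errors have the following orders.
\[
\begin{array}{c|c|c}
\text{noise level}&\bL^1\text{ data fitting}&\text{minimax}\\\hline
n^{-3/2}\le\sigma\le n^{1/2}&\sigma^{3/8}n^{-3/16}&\sigma^{3/8}n^{-3/16}\\
n^{-16/5}\le\sigma\le n^{-3/2}&\sigma^{9/34}n^{-6/17}&\sigma^{3/8}n^{-3/16}\\
n^{-7/2}\le\sigma\le n^{-16/5}&\sigma n^2&\sigma^{3/8}n^{-3/16}\\
\sigma\le n^{-7/2}&n^{-3/2}&n^{-3/2}
\end{array}
\]
For comparison, the exponent in \eqref{eq:bw} gives $\sigma^{3/8}$.

\section{Conclusion}

We have replaced the bound \eqref{eq:bw} by the exact rate \eqref{eq:exact}.
Up to constants, $\bL^1$ data fitting attains the minimax error whenever the
number $\lambda^{-d}$ of resolvable features is at most $\sqrt n$. This covers
a fixed noise level with large $n$, and any noise level once
$\eta\ge n^{-1/2}$. Inside the window of Corollary~\ref{cor:window}, every
$\alpha$ either suppresses a narrow feature of the solution or fits the noise.
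Huber's fidelity has a second parameter and avoids this conflict.

The lower bounds, and the branch $\sigma h^{-a}$ of the upper bound, are proved
only for linear operators satisfying (A5). The a posteriori rule needs $\sigma$,
a bound $\eta$ on the fraction of outliers, and a sufficiently large constant
$\gamma$. It would be of interest to estimate $\sigma$ from the data, and to
treat other penalties and the more general operator approximations of
\cite{hw22}.

\end{document}
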